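\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{{\rm d}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Monotone output rates and optimal start-up thresholds for an exhaustive L\'evy storage process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A storage system alternates between off periods and on periods. The output rate of an on period is fixed at its start, and the period lasts until the system is empty. For subordinator input, linear costs and a prescribed off period, Jacobovic and Kella proved that the optimal rate is nondecreasing in the initial workload. We prove this for every nondeterministic L\'evy input with finite positive mean and no negative jumps, every unbounded nondecreasing holding cost, and every lower semicontinuous capacity cost $c$ on a compact set of rates. Bounded holding costs and unbounded rate sets are covered under additional conditions. We then optimize the off period as well. For a finite-variance subordinator and a linear holding cost, it is optimal to start at a workload threshold, provided that the rates form an interval on which $c$ is convex and $c(r)/r$ is nondecreasing. Among convex capacity costs on compact rate sets, this condition is also necessary for thresholds to be optimal for all such inputs and all setup costs. The linear holding cost cannot be replaced by an arbitrary convex one. The two positive results have counterparts for an M/G/1 queue in which only the arrivals are observed.
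\end{abstract}

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} 60K25, 90B22, 60G40, 60G51.

\section{Introduction}
Building on \cite{kella1998}, Jacobovic and Kella \cite{JK} study a storage system whose output is switched off whenever it empties. Work then builds up according to a subordinator until a given stopping time $\tau$. At that moment a controller sees the workload $V$ and commits to an output rate $R$, at most some $\bar r$, for the rest of the cycle. The controller pays a setup cost, a linear holding cost and a linear capacity cost. The main result of \cite{JK} is that the steady-state cost is minimized by a nondecreasing function of $V$. Its proof uses linearity to turn the problem into a quadratic program. Two natural situations are not covered:
\begin{enumerate}
\item A processor has only a few speeds, or its power consumption is a nonlinear function of its speed. The penalty for a backlog may be nonlinear too.
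\item The operator of a dam decides when to open the gate, and not only how wide to open it.
\end{enumerate}

Theorem \ref{thm:rate} deals with the first situation. It allows a L\'evy input without negative jumps, a nondecreasing holding cost, and a lower semicontinuous capacity cost $c$ on a closed set of rates (superlinear if that set is unbounded). No convexity is needed. If the holding cost is unbounded, or the stable rates are bounded away from the mean input rate, then an optimal rate exists and is nondecreasing in $V$. The theorem identifies all optimal rates and says what happens in the remaining case.

Theorem \ref{thm:joint} deals with the second situation, for a finite-variance subordinator and a linear holding cost. If the rates form an interval on which $c$ is convex and $c(r)/r$ is nondecreasing, then a workload threshold followed by a monotone rate is optimal among all pairs $(\tau,R)$. This includes the costs of \cite{JK} and the power costs $c(r)=r^\beta$, $\beta>1$. The gain can be large: with the costs of \cite{JK} and a setup cost $K\to\infty$, the joint optimum is of order $K^{1/3}$, whereas every fixed off period costs at least order $K^{1/2}$. Theorem \ref{thm:sharp} is a converse. For convex $c$ on a compact set of rates, if the condition fails, then there is an M/M/1 queue in which all threshold policies are strictly suboptimal. Throughout, as in \cite{JK}, the output is switched off exactly when the system empties.

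Section \ref{sec:model} describes the model and gives an identity which compares two output rates. Section \ref{sec:opt} contains the three theorems. Section \ref{sec:ex} derives the cube-root law and shows that thresholds can fail for a convex holding cost. Section \ref{sec:partial} treats a controller who sees the arrivals but not the service demands.

\subsection{Related literature}
The closest work is \cite{JK}, together with its companion \cite{JK2}, which solves the underlying convex program. For a single output rate, start-up rules based on the number of customers go back to \cite{heyman,yadin}, and rules based on the workload ($D$-policies) to \cite{bala,tijms}. Feinberg and Kella \cite{FK} prove the optimality of $D$-policies (including the policy which never switches off) in the M/G/1 queue with one rate and any nondecreasing right-continuous holding cost. Our counterexamples show that this generality is lost once the rate is chosen too. Costs of given threshold rules with L\'evy input are computed in \cite{AH,ABKM}. When the rate of an M/M/1 queue can be revised at every transition, monotone optimal rates are obtained in \cite{GH}, and together with a start-up threshold in \cite{BLD}. Those models involve no commitment to a rate.

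Several of our tools are borrowed. The identity in Lemma \ref{lem:res} is a probabilistic form of a convolution identity for scale functions which is familiar from the theory of refracted L\'evy processes \cite{KL}. We linearize the cost ratio as in \cite{dink} and deduce monotonicity from increasing differences as in \cite{topkis}. The stopping problem is solved by showing that it belongs to the monotone case \cite{CRS,CI}; the work lies in verifying this (Lemma \ref{lem:sign}). That a choice between terminal payoffs can disconnect a stopping region is known in investment theory \cite{DMV}.

\section{Model setup}\label{sec:model}
Let $(\mathcal F_t)_{t\ge0}$ be a filtration satisfying the usual conditions, and let $J$ be a L\'evy process with respect to it. We assume that $J$ has no negative jumps, is not deterministic, and has mean rate $\rho=EJ_1\in(0,\infty)$. Write $Ee^{-\alpha J_t}=e^{-\eta(\alpha)t}$. By Jensen's inequality, $\eta(\alpha)<\rho\alpha$ for $\alpha>0$. We use the notation $y^\pm=\max\{\pm y,0\}$.

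While the output is off, the workload is $Z_t=J_t-\inf_{s\le t}J_s$, which equals $J_t$ for a subordinator. An \emph{off period} is a stopping time $\tau$ such that $V=Z_\tau>0$ a.s., $E\tau<\infty$ and $EV<\infty$. The available rates form a set $\cR\subset[0,\infty)$, and $\cR_\rho=\cR\cap(\rho,\infty)$. At time $\tau$ an $\mathcal F_\tau$-measurable rate $R\in\cR_\rho$ is chosen. The workload then follows $Y_t=V+J_{\tau+t}-J_\tau-Rt$ until the time $T$ at which $Y$ hits zero, and a new cycle begins. The pair $(\tau,R)$ is a \emph{policy} if $ET<\infty$. Its steady-state cost is
\begin{equation}\label{eq:C}
C(\tau,R)=\frac{K+E\int_0^\tau h(Z_t)\,\dd t+E\int_0^T[h(Y_t)+c(R)]\,\dd t}{E\tau+ET}\,.
\end{equation}
The following assumptions are in force throughout.
\begin{enumerate}
\item The setup cost $K$ is positive and finite.
\item The holding cost $h:[0,\infty)\to[0,\infty)$ is nondecreasing, and is not constant on $(0,\infty)$.
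\item The set $\cR$ is closed and the capacity cost $c:\cR\to[0,\infty)$ is lower semicontinuous. If $\cR$ is unbounded, then $c(r)/r\to\infty$ as $r\to\infty$.
\item Some policy has a finite cost.
\end{enumerate}
In \cite{JK}, $J$ is a subordinator, $h$ and $c$ are linear, $\cR=[0,\bar r]$ and $\tau$ is given.

For $r>\rho$ define
\[
x_r=\frac1{r-\rho}\,,\qquad Q_r=\sup_{t\ge0}(J_t-rt)\,.
\]
We use two standard facts \cite[Chapter 8]{kyp}. The first is the generalized Pollaczek--Khinchine formula
\begin{equation}\label{eq:PK}
x_rEe^{-\alpha Q_r}=\frac{1}{r-\eta(\alpha)/\alpha}\,,\qquad\alpha>0\,.
\end{equation}
The second is that the distribution function of $Q_r$, being a multiple of the scale function of $rt-J_t$, is strictly increasing on $[0,\infty)$. By \eqref{eq:PK}, the law of $Q_r$ is weakly continuous in $r$, and $Q_r\to\infty$ in probability as $r\downarrow\rho$. Below, $U$ is uniform on $[0,1]$ and $Q'_s$ is a copy of $Q_s$. Such auxiliary variables are taken independent whenever they appear together.

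The first lemma is the conditional form of \cite[Theorem 1]{JK}. The martingale argument used there, which comes from \cite{KW}, does not need $J$ to be monotone.

\begin{lemma}\label{lem:occ}
For every Borel function $f\ge0$,
\[
E\Big[\int_0^Tf(Y_t)\,\dd t\,\Big|\,\mathcal F_\tau\Big]=vx_rEf(Uv+Q_r)\Big|_{(v,r)=(V,R)}\,.
\]
In particular, $E[T|\mathcal F_\tau]=Vx_R$.
\end{lemma}
\begin{proof}
Condition on $\mathcal F_\tau$ and write $(V,R)=(v,r)$. Then $T<\infty$ and $Y_T=0$ a.s., and for $\alpha>0$ the process $e^{-\alpha Y_t}-[r\alpha-\eta(\alpha)]\int_0^te^{-\alpha Y_u}\dd u$ is a martingale. Stopping it at $T\wedge t$ and letting $t\to\infty$ gives
\[
E\int_0^Te^{-\alpha Y_t}\dd t=\frac{1-e^{-\alpha v}}{r\alpha-\eta(\alpha)}=vx_r\,Ee^{-\alpha Uv}\,Ee^{-\alpha Q_r}\,.
\]
A measure on $[0,\infty)$ is determined by its Laplace transform.
\end{proof}

The second lemma shows that lowering the rate adds a positive measure to the occupation measure of the on period, and identifies that measure.

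\begin{lemma}\label{lem:res}
For $\rho<r<s$ and every Borel function $f\ge0$,
\begin{equation}\label{eq:res}
x_rEf(Q_r)=x_sEf(Q_s)+(x_r-x_s)Ef(Q_r+Q_s')\,.
\end{equation}
If $Eh(Uv+Q_r)$ is finite for one $v>0$, then it is finite for all $v>0$, and $Eh(Uv+Q_r+Q'_s)$ is finite and strictly increasing in $v$.
\end{lemma}
\begin{proof}
Put $z=\eta(\alpha)/\alpha$. Then
\[
\frac1{r-z}-\frac1{s-z}=\frac{s-r}{(r-z)(s-z)}\,,\qquad (s-r)x_rx_s=x_r-x_s\,.
\]
With \eqref{eq:PK}, this proves \eqref{eq:res} for $f(y)=e^{-\alpha y}$, and hence for all $f$.

If $Eh(Uv+Q_r)<\infty$, then \eqref{eq:res} shows that, for every $w>0$,
\[
\infty>Eh(Uv+Q_r+Q_s')\ge P(Q_s>w)\,Eh(Uw+Q_r)\,.
\]
Since $P(Q_s>w)>0$, both finiteness claims follow.

Finally, let $X=Q_r+Q'_s$. As $Uv+X$ has a density,
\[
Eh(Uv+X)=h(0+)+\int_{(0,\infty)}P(Uv+X>t)\,\dd h(t)\,,
\]
where the Stieltjes measure $\dd h$ is nonzero. Let $v<w$ and $t>0$. Then $P(Uw+X>t|X)\ge P(Uv+X>t|X)$, with strict inequality when $t-w<X<t$. This event has positive probability, because the support of $X$ is $[0,\infty)$.
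\end{proof}

\section{Optimization}\label{sec:opt}
For $g\in\mathbb R$, $v>0$ and $r\in\cR_\rho$, let
\begin{align}
F_g(v,r)&=x_r\big[Eh(Uv+Q_r)+c(r)-g\big]\,,\label{eq:F}\\
\psi_g(v)&=\inf_{r\in\cR_\rho}F_g(v,r)\,,\qquad\Psi_g(v)=v\psi_g(v)\,,\nonumber
\end{align}
and let $M_g(v)$ be the set of rates which attain the infimum. None of these depends on $K$. Define $\Delta_g(\tau,R)=(E\tau+ET)[C(\tau,R)-g]$, which has the sign of $C(\tau,R)-g$. By Lemma \ref{lem:occ},
\begin{equation}\label{eq:Delta}
\Delta_g(\tau,R)=K+E\int_0^\tau[h(Z_t)-g]\,\dd t+E\big[VF_g(V,R)\big]\,.
\end{equation}
We minimize first over $R$ and then over $\tau$.

\subsection*{Phase I: the output rate}
Let
\[
g_\infty=\begin{cases}h(\infty)+\liminf_{r\downarrow\rho,\ r\in\cR_\rho}c(r)&\text{if }\inf\cR_\rho=\rho\,,\\ \infty&\text{otherwise.}\end{cases}
\]
Thus $g_\infty=\infty$ whenever $h$ is unbounded or $\inf\cR_\rho>\rho$.

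\begin{lemma}\label{lem:min}
Let $g<g_\infty$. For every $v>0$, $\psi_g(v)$ is finite and $M_g(v)$ is nonempty and compact. Moreover,
\begin{equation}\label{eq:mono}
\max M_g(v)\le\min M_g(w)\,,\qquad0<v<w\,,
\end{equation}
and the nondecreasing function $r_g(v)=\max M_g(v)$ satisfies $\inf_vr_g(v)>\rho$.
\end{lemma}
\begin{proof}
Since some policy has a finite cost, Lemmas \ref{lem:occ} and \ref{lem:res} provide a rate at which $F_g(v,\cdot)$ is finite for every $v$. Because $Uv+Q_r$ has a density, $h$ may be replaced in \eqref{eq:F} by its left-continuous version, which is lower semicontinuous. Weak continuity of $Q_r$ then shows that $F_g(v,\cdot)$ is lower semicontinuous. Also,
\begin{equation}\label{eq:coercive}
F_g(v,r)\ge x_r[Eh(Q_r)+c(r)-g]\,.
\end{equation}
Along $\cR_\rho$, the right side tends to infinity as $r\downarrow\rho$, since $g<g_\infty$, and as $r\to\infty$, since $c(r)/r\to\infty$. This proves the first claim.

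For $r<s$ with $F_g(v,r)<\infty$, identity \eqref{eq:res} gives
\begin{equation}\label{eq:diff}
\begin{split}
F_g(v,r)-F_g(v,s)={}&(x_r-x_s)\big[Eh(Uv+Q_r+Q_s')-g\big]\\&+x_rc(r)-x_sc(s)\,,
\end{split}
\end{equation}
which is finite and strictly increasing in $v$ by Lemma \ref{lem:res}. If $v<w$, $s\in M_g(v)$, $r\in M_g(w)$ and $r<s$, then we obtain the contradiction
\[
0\le F_g(v,r)-F_g(v,s)<F_g(w,r)-F_g(w,s)\le0\,.
\]
Hence \eqref{eq:mono} holds. For $v\le1$ we have $\psi_g(v)\le\psi_g(1)$, so \eqref{eq:coercive} keeps $r_g$ away from $\rho$ on $(0,1]$. By monotonicity the same bound holds on $(0,\infty)$.
\end{proof}

\begin{theorem}\label{thm:rate}
Fix an off period $\tau$ for which $g^*=\inf_RC(\tau,R)$ is finite.
\begin{enumerate}
\item[(a)] Suppose that $g^*<g_\infty$, which is automatic if $h$ is unbounded or $\inf\cR_\rho>\rho$. Then the nondecreasing rule $R=r_{g^*}(V)$ is optimal, and a policy $(\tau,R)$ has cost $g^*$ if and only if $R\in M_{g^*}(V)$ a.s. The value $g^*$ is the only root in $(-\infty,g_\infty)$ of the concave, strictly decreasing function
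\[
\Gamma(g)=K+E\int_0^\tau[h(Z_t)-g]\,\dd t+E\Psi_g(V)\,.
\]
\item[(b)] Otherwise $g^*=g_\infty$, and this value is approached by constant rates which decrease to $\rho$.
\end{enumerate}
\end{theorem}

By \eqref{eq:mono}, $M_g(v)$ is a single point for all but countably many $v$. So in case (a) the optimal rate is a.s.\ unique if $V$ has no atoms.

\begin{proof}
(a) Let $g<g_\infty$. By Lemma \ref{lem:min} and $EV<\infty$, the pair $(\tau,r_g(V))$ is a policy. By \eqref{eq:Delta},
\[
\Gamma(g)=\Delta_g(\tau,r_g(V))=\min_R\Delta_g(\tau,R)\,.
\]
This minimum is finite, and it is attained exactly when $R\in M_g(V)$ a.s. For a policy of finite cost, $\Delta_g(\tau,R)$ is affine in $g$ with slope at most $-E\tau<0$. Hence $\Gamma$ is concave, continuous and strictly decreasing on $(-\infty,g_\infty)$. The definition of $g^*$ gives $\Gamma(g^*)\ge0$, and $\Gamma(g)<0$ for $g^*<g<g_\infty$. Therefore $\Gamma(g^*)=0$. Since $C(\tau,R)=g^*$ is equivalent to $\Delta_{g^*}(\tau,R)=0$, part (a) follows.

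(b) Now $g_\infty\le g^*<\infty$, so $h$ is bounded and there are rates $r_n\downarrow\rho$ in $\cR_\rho$ with $h(\infty)+c(r_n)\to g_\infty$. Then
\[
C(\tau,r_n)\le\frac{K+h(\infty)E\tau+[h(\infty)+c(r_n)]x_{r_n}EV}{E\tau+x_{r_n}EV}\longrightarrow g_\infty\,.\qedhere
\]
\end{proof}

For a convex capacity cost the optimal rate solves a scalar equation, whatever the shape of $h$.

\begin{corollary}\label{cor:foc}
Suppose that $\cR_\rho$ is an interval on which $c$ is convex and differentiable, and that $Eh(U+Q_r)<\infty$ for all $r>\rho$. For $g<g_\infty$, an interior point $r$ of $\cR_\rho$ belongs to $M_g(v)$ if and only if
\begin{equation}\label{eq:foc}
Eh(Uv+Q_r+Q_r')+c(r)-(r-\rho)c'(r)=g\,.
\end{equation}
\end{corollary}
\begin{proof}
Construct $Q$ and $Q'$ from two independent copies of $J$. Each is finite, convex and nonincreasing in the rate, hence continuous. Also, $h$ is a.s.\ continuous at $Uv+Q_r+Q'_r$. Thus $Eh(Uv+Q_r+Q_s')\to Eh(Uv+Q_r+Q_r')$ as $s\to r$, by domination with $h(Uv+Q_{r_0}+Q'_{s_0})$, where $\rho<r_0<s_0<r$. Denote the left side of \eqref{eq:foc} by $\chi(r)$. Then \eqref{eq:diff} gives $\partial_rF_g(v,r)=x_r^2[g-\chi(r)]$. Since $c$ is convex, $\chi$ is nonincreasing. So every zero of this derivative is a global minimizer.
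\end{proof}

\begin{remark}\label{rem:linear}
Let $J$ be a subordinator with $m=\frac12{\rm Var}(J_1)<\infty$, so that $EQ_r=mx_r$ by \eqref{eq:PK}. For $h(v)=h_0v$, $c(r)=dr$ and $\cR=[0,\bar r]$, we obtain
\[
\frac1{r_g(v)-\rho}=\max\Big\{\frac1{\bar r-\rho}\,,\ \frac{(g-d\rho)/h_0-v/2}{2m}\Big\}\,,
\]
which is the rule found in \cite{JK}. In this case Wald's identity gives $E[RT]=EV+\rho ET=\rho(E\tau+ET)$. A linear capacity cost therefore adds the same amount $d\rho$ to the cost of every policy. For subordinator input, only a nonlinear $c$ can influence the decision.
\end{remark}

\subsection*{Phase II: the off period}
In this phase $J$ is a subordinator with drift $a$ and L\'evy measure $\nu$, and
\[
m=\frac12\int_{(0,\infty)}y^2\nu(\dd y)\in(0,\infty)\,,\qquad\mu=\frac m\rho\,.
\]
The holding cost is linear, and after a change of monetary unit $h(v)=v$. Then $g_\infty=\infty$ and
\begin{equation}\label{eq:Flin}
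F_g(v,r)=x_r\Big[\frac v2+mx_r+c(r)-g\Big]\,.
\end{equation}
We use this formula at $v=0$ as well, where the minimum over $r$ is again attained. Consider the condition
\begin{equation}\label{eq:cond}
\begin{gathered}
\cR_\rho\text{ is an interval on which $c$ is convex}\\
\text{and $c(r)/r$ is nondecreasing.}
\end{gathered}
\end{equation}
It holds if $\cR$ is an interval containing $0$, $c$ is convex and $c(0)=0$.

The function $\Psi_g$ is the terminal cost of the stopping problem. It is a minimum of convex functions and need not be convex. The next lemma supplies a substitute for convexity.

\begin{lemma}\label{lem:sign}
Assume \eqref{eq:cond} and let $g\in\mathbb R$. Then $M_g(v)$ is a single point for every $v\ge0$, and $\Psi_g$ has a continuous derivative of at most linear growth. Put
\[
p_g(v)=v-\mu-g+\rho\Psi_g'(v)\,.
\]
For every integrable $\Xi\ge0$ independent of $U$, the function $v\mapsto Ep_g(v+U\Xi)$ is continuous, and there is $D\in[0,\infty)$ such that it is negative on $[0,D)$ and positive on $(D,\infty)$.
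\end{lemma}
\begin{proof}
In the variable $x=x_r$, which ranges over an interval, \eqref{eq:Flin} reads
\[
x(v/2-g)+mx^2+xc(\rho+1/x)\,.
\]
The last term is the perspective of a convex function, so it is convex. Hence the minimizer $\xi(v)=x_{r_g(v)}$ is unique, and the value at $x$ exceeds the minimum by at least $m[x-\xi(v)]^2$. For $v<w$, apply this at $v$ with $x=\xi(w)$ and at $w$ with $x=\xi(v)$. Adding the two inequalities gives $\frac12(w-v)[\xi(v)-\xi(w)]\ge2m[\xi(v)-\xi(w)]^2$, that is,
\begin{equation}\label{eq:lip}
0\le\xi(v)-\xi(w)\le\frac{w-v}{4m}\,.
\end{equation}
Minimality also gives $\frac12(w-v)\xi(w)\le\psi_g(w)-\psi_g(v)\le\frac12(w-v)\xi(v)$. So $\psi_g'=\xi/2$ is continuous and bounded, and
\[
\Psi_g'(v)=\psi_g(v)+\frac{v\xi(v)}2=\xi(v)\big[v+m\xi(v)+c(r_g(v))-g\big]
\]
is continuous with at most linear growth.

The relations $1+\rho\xi=r_g\xi$ and $(1+\rho\xi)(m\xi-\mu)=\rho m\xi^2-\mu$ now yield the factorization
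\begin{equation}\label{eq:factor}
\begin{split}
p_g(v)&=[1+\rho\xi(v)]\,\sigma(v)\,,\\
\sigma(v)&=v+m\xi(v)+\rho\,\frac{c(r_g(v))}{r_g(v)}-\mu-g\,.
\end{split}
\end{equation}
In particular $\sigma$ is continuous. By \eqref{eq:lip} and the monotonicity of $r_g$ and of $c(r)/r$, we have $\sigma(w)-\sigma(v)\ge\frac34(w-v)$. Let $b=\min\{v\ge0:\sigma(v)\ge0\}$. Then $p_g(b)\ge0$ and $p_g>0$ on $(b,\infty)$. On $[0,b)$, the function $-p_g$ is the product of a positive nonincreasing function and a positive strictly decreasing one. Consequently,
\[
p_g(v+y)>p_g(v)\,,\qquad0\le v<b\,,\ y>0\,.
\]
For $y>0$, the derivative of $Ep_g(v+Uy)$ in $v$ is $[p_g(v+y)-p_g(v)]/y$. Thus, for every $y\ge0$, $Ep_g(v+Uy)$ is strictly increasing on $[0,b]$ and positive on $(b,\infty)$. Both properties survive integration with respect to the law of $\Xi$, and continuity follows by dominated convergence. Take $D$ to be the first point at which the resulting function is nonnegative.
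\end{proof}

Let $\Xi$ have an atom $a/\rho$ at zero and law $y\nu(\dd y)/\rho$ on $(0,\infty)$. Then $E[U\Xi]=\mu$, so that
\begin{equation}\label{eq:q}
\begin{split}
q_g(v)&\equiv v-g+a\Psi_g'(v)+\int_{(0,\infty)}[\Psi_g(v+y)-\Psi_g(v)]\,\nu(\dd y)\\&=Ep_g(v+U\Xi)\,.
\end{split}
\end{equation}
Let $D_g$ be the point which Lemma \ref{lem:sign} associates with $q_g$. Define
\[
\tau_D=\inf\{t:J_t\ge D\}\,,\qquad\tau_{D+}=\inf\{t:J_t>D\}\,.
\]
Both have finite means. A \emph{threshold policy} is a policy whose off period has one of these two forms. Its rate is unrestricted.

\begin{theorem}\label{thm:joint}
Let $J$ be a subordinator with $0<m<\infty$, let $h(v)=v$, and assume \eqref{eq:cond}. The function
\[
\Lambda(g)=K-E\int_0^\infty q_g(J_t)^-\,\dd t
\]
is finite and concave and has exactly one root $g^\circ$. This root is the minimum of $C(\tau,R)$ over all policies. The level $D=D_{g^\circ}$ is positive, and a policy is optimal if and only if
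\[
\tau_D\le\tau\le\tau_{D+}\quad\text{and}\quad R=r_{g^\circ}(V)\qquad\text{a.s.}
\]
In particular, the threshold policy $(\tau_D,r_{g^\circ}(V))$ is optimal.
\end{theorem}
\begin{proof}
A policy with $E\int_0^\tau J_t\,\dd t=\infty$ has infinite cost, so suppose that this expectation is finite. Since $J$ has finite variation and $\Psi_g(0)=0$,
\[
\Psi_g(J_\tau)=a\int_0^\tau\Psi_g'(J_t)\,\dd t+\sum_{0<t\le\tau}[\Psi_g(J_t)-\Psi_g(J_{t-})]\,.
\]
By Lemma \ref{lem:sign} and $m<\infty$, the quantity $a|\Psi_g'(v)|+\int|\Psi_g(v+y)-\Psi_g(v)|\,\nu(\dd y)$ is at most a constant times $1+v$. So the right side is absolutely integrable and the compensation formula applies. With \eqref{eq:Delta} and \eqref{eq:q} it gives
\begin{equation}\label{eq:chain}
\Delta_g(\tau,R)\ge K+E\int_0^\tau q_g(J_t)\,\dd t\ge\Lambda(g)\,.
\end{equation}
The first inequality is an equality if and only if $R=r_g(V)$ a.s. If $D_g>0$, then $q_g(J_t)$ is negative before $\tau_{D_g}$, zero between $\tau_{D_g}$ and $\tau_{D_g+}$, and positive afterwards. In that case the second inequality is an equality if and only if $\tau_{D_g}\le\tau\le\tau_{D_g+}$ a.s. Every such stopping time is an off period and satisfies $E\int_0^\tau J_t\,\dd t\le D_gE\tau_{D_g+}<\infty$. If $D_g=0$, then $\Lambda(g)=K$. In both cases
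\[
\Lambda(g)=\min\Big\{K\,,\ \inf_{(\tau,R)}\Delta_g(\tau,R)\Big\}\,.
\]
This is finite, because $q_g^-$ is bounded and vanishes beyond $D_g$. As an infimum of affine functions, $\Lambda$ is concave, and hence continuous on $\mathbb R$. It equals $K>0$ for $g\le0$ and tends to $-\infty$ as $g\to\infty$. It therefore has exactly one root $g^\circ$, and $D_{g^\circ}>0$ because $\Lambda(g^\circ)\ne K$. At $g=g^\circ$, \eqref{eq:chain} says that $C(\tau,R)\ge g^\circ$, with equality in exactly the stated cases.
\end{proof}

\subsection*{When thresholds fail}
For a convex capacity cost, the other two requirements in \eqref{eq:cond} cannot be relaxed.

\begin{theorem}\label{thm:sharp}
Let $h(v)=v$, let $\cR$ be compact with $\max\cR>0$, and let $c$ be the restriction of a continuous convex function on the convex hull of $\cR$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cR\setminus\{0\}$ is an interval on which $c(r)/r$ is nondecreasing.
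\item[(b)] For every subordinator with $0<m<\infty$ and $\rho<\max\cR$, and every $K>0$, some threshold policy is optimal.
\end{enumerate}
If (a) fails, then for some compound Poisson input with exponential jumps and some $K>0$, there is a policy whose cost is strictly below the infimum over all threshold policies.
\end{theorem}

The counterexamples share one mechanism. At a moderate workload it is very profitable to start with a slow rate. After a large jump the slow rate is no longer attractive, while for a fast rate it is still too early. The following criterion makes this precise. It allows a nonlinear $h$ for later use.

\begin{lemma}\label{lem:fail}
Let $J$ be compound Poisson with intensity $\rho/\mu$ and jumps distributed as an exponential variable $S$ with mean $\mu$. Let $\cR$ be compact, $c$ continuous, and $h$ Lipschitz and unbounded with $h(0)=0$. For a fixed $g>0$ put
\begin{align*}
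\Theta(D)&=-\frac{\mu g}\rho+\frac1\rho\int_0^D[h(u)-g]\,\dd u+E\Psi_g(D+S)\,,\\
q(v)&=h(v)-g+\frac\rho\mu\big[E\Psi_g(v+S)-\Psi_g(v)\big]\,.
\end{align*}
Suppose that there are $D_0,v_1>0$ such that
\begin{equation}\label{eq:fail}
q(v_1)<0\,,\qquad\Theta(D_0)<\min\Big\{0,\inf_{D\ge v_1}\Theta(D)\Big\}\,.
\end{equation}
Then, for some $K>0$, every threshold policy costs at least $g$ and some other policy costs less than $g$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:min}, $\Psi_g(v)$ is the minimum of $\int_0^vx_r[Eh(u+Q_r)+c(r)-g]\,\dd u$ over a fixed set of rates bounded away from $\rho$. The integrands are $O(1+u)$ uniformly in these rates. So $\Psi_g$ is continuous with at most quadratic growth, and $\Theta$ and $q$ are continuous. Since $h$ is unbounded, $\Psi_g$ is eventually nonnegative and $\Theta(D)\to\infty$. By \eqref{eq:fail}, $\Theta$ attains a negative minimum at some $D^*\in[0,v_1)$. Take $K=-\Theta(D^*)$.

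The expected occupation measure of $J$ has an atom $\mu/\rho$ at zero and density $1/\rho$ on $(0,\infty)$, and $J_{\tau_{D+}}$ is distributed as $D+S$. Hence
\[
\min_R\Delta_g(\tau_{D+},R)=K+\Theta(D)\ge0\,.
\]
As $\tau_D=\tau_{D+}$ a.s.\ for $D>0$, every threshold policy costs at least $g$.

Choose a bounded open interval $I\subset(D^*,\infty)$ around $v_1$ on which $q<0$. Start the output at $\tau_{D^*+}$, unless the workload is then in $I$, in which case wait for one more arrival. In either case use the rate $r_g(V)$. This policy has
\[
\Delta_g=K+\Theta(D^*)+\frac\mu\rho E\big[q(D^*+S)1_{\{D^*+S\in I\}}\big]<0\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Theorem \ref{thm:joint}, (a) implies (b). Suppose that (a) fails. We verify \eqref{eq:fail} with the help of two bounds. First, if $r\in M_g(v_1)$, then $\Psi_g(v)\le vF_g(v,r)$ with equality at $v_1$. Using \eqref{eq:Flin} with $m=\mu\rho$, we get
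\begin{equation}\label{eq:qbound}
\begin{split}
q(v_1)&\le v_1-g+\rho x_r[v_1+\mu+mx_r+c(r)-g]\\&=(1+\rho x_r)\Big[v_1-g+mx_r+\rho\frac{c(r)}r\Big]\,.
\end{split}
\end{equation}
Second, $\psi_g$ is nondecreasing, and it is nonnegative on $[2g,\infty)$. Therefore
\begin{equation}\label{eq:Tbound}
\inf_{D\ge v_1}\Theta(D)\ge-\frac{\mu g}\rho-\frac{g^2}{2\rho}-2g\,\psi_g(v_1)^-\,.
\end{equation}
In each of two cases we give a family of inputs along which \eqref{eq:qbound} is eventually negative, the right side of \eqref{eq:Tbound} is bounded, and $\Theta(D_0)\to-\infty$.

\smallskip
\emph{Case 1: $\cR\setminus\{0\}$ is not an interval.} There are $0<r_1<r_2$ in $\cR$ with no rate between them. Put $y=3+\max_{\cR}c$ and
\[
\rho=r_1-\varepsilon\,,\quad m=y\varepsilon\,,\quad g=c(r_1)+y+1\,,\quad D_0=1\,,\quad v_1=3\,,
\]
and let $\varepsilon\downarrow0$, so that $\mu\to0$. Then $F_g(v,r_1)=(v/2-1)/\varepsilon$. Hence $E\Psi_g(1+S)\le(2\mu^2-1)/(2\varepsilon)$ and $\Theta(1)\to-\infty$.

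For $r\in\cR\cap(\rho,r_1]$ we have $x_r\ge1/\varepsilon$. By continuity of $c$, it follows that $F_g(3,r)\ge1/(4\varepsilon)$ for all these rates when $\varepsilon$ is small. On the other hand, $F_g(3,r)$ stays bounded uniformly in $r\ge r_2$. So $\psi_g(3)$ stays bounded, and for small $\varepsilon$ it is attained at some $r\ge r_2$. The last bracket in \eqref{eq:qbound} is then at most $3-g+\max_\cR c+o(1)\le-1+o(1)$.

\smallskip
\emph{Case 2: $\cR\setminus\{0\}$ is an interval on which $c(r)/r$ is not nondecreasing.} Let $c'$ be the right derivative. The function $c(r)/r$ is continuous on this interval and locally Lipschitz in its interior. So there is an interior point, which we take as $\rho$, with $\kappa=c(\rho)/\rho-c'(\rho)>0$. Since $c'$ is right-continuous, as $r\downarrow\rho$ we have
\begin{align*}
0\le\beta(r)&\equiv(r-\rho)c'(r)-c(r)+c(\rho)=o(r-\rho)\,,\\
c(\rho)-\rho c(r)/r&=\kappa(r-\rho)+o(r-\rho)\,.
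\end{align*}
Fix an interior point $r>\rho$ and $\varepsilon>0$ with $2\beta(r)+\varepsilon<c(\rho)-\rho c(r)/r$. Put
\[
g=c(\rho)+\varepsilon\,,\qquad D_0=\varepsilon\,,\qquad v_1=2[\beta(r)+\varepsilon-2mx_r]\,,
\]
and let $m\downarrow0$. Then $v_1>0$ for small $m$. For $s\in\cR_\rho$, the inequality $c(s)\ge c(r)+(s-r)c'(r)$ gives
\[
F_g(v_1,s)\ge c'(r)+mx_s^2-2mx_rx_s\ge c'(r)-mx_r^2=F_g(v_1,r)\,.
\]
Thus $r\in M_g(v_1)$ and $\psi_g(v_1)$ stays bounded. The last bracket in \eqref{eq:qbound} equals
\[
2\beta(r)+\varepsilon-3mx_r-c(\rho)+\rho c(r)/r<0\,.
\]
Finally, for every fixed $s\in\cR_\rho$,
\[
\limsup_{m\downarrow0}E\Psi_g(\varepsilon+S)\le\varepsilon x_s\big[c(s)-c(\rho)-\varepsilon/2\big]\,.
\]
The right side tends to $-\infty$ as $s\downarrow\rho$, so $\Theta(\varepsilon)\to-\infty$.
\end{proof}

\section{Two queueing examples}\label{sec:ex}
In both examples $\cR=[0,\bar r]$ and $c=0$. By Remark \ref{rem:linear}, the capacity cost $dr$ of \cite{JK} would only add $d\rho$ to all costs.

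\subsubsection*{Example 1: a cube-root law}
Let $h(v)=v$ and let $J$ be a subordinator with $0<m<\infty$ and $\rho<\bar r$, for instance the input of an M/G/1 queue. We claim that
\begin{equation}\label{eq:cube}
g^\circ\sim3\Big(\frac{mK}2\Big)^{1/3}\,,\qquad K\to\infty\,.
\end{equation}
Recall that $E\tau_D=O(D)$ as $D\to\infty$. For $g>0$, every policy satisfies $E\int_0^\tau(J_t-g)\,\dd t\ge-gE\tau_g$. Moreover,
\[
vF_g(v,r)\ge-\frac{v[(g-v/2)^+]^2}{4m}\ge-\frac{2g^3}{27m}\,.
\]
Hence $K-\Lambda(g)\le2g^3/(27m)+O(g^2)$.

Conversely, for large $g$ use the threshold $D=2g/3$ and the rate with $x_r=g/(3m)$. The overshoot satisfies
\[
E(V-D)^2\le E\sum_{t\le\tau_D}(J_t-J_{t-})^2=2mE\tau_D=O(g)\,.
\]
So $EV\sim D$ and $EV^2\sim D^2$, which gives $E[VF_g(V,r)]\sim-2g^3/(27m)$. The integral in \eqref{eq:Delta} is nonpositive for this policy. Thus $K-\Lambda(g)$, which does not depend on $K$, is asymptotic to $2g^3/(27m)$, and \eqref{eq:cube} follows.

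Neither decision achieves this order alone. A policy with cost $g$ has $\Delta_g=0$. If $\tau$ is held fixed, the bound $F_g\ge-g^2/(4m)$ gives $K\le gE\tau+g^2EV/(4m)$. If the rate $r$ is held fixed, the bound $vF_g(v,r)\ge-x_rg^2/2$ gives $K\le gE\tau_g+x_rg^2/2$. In both cases $g$ is at least of order $K^{1/2}$.

\subsubsection*{Example 2: a convex holding cost}
Here \eqref{eq:cond} holds and $h$ is convex, yet no threshold policy is optimal. Take the M/M/1 input of Lemma \ref{lem:fail} with $\rho=1$ and $\mu\le1$, and let
\[
h(v)=\mu^{-4}(v-1)^+\,,\quad g=1\,,\quad D_0=\tfrac12\,,\quad v_1=1\,,\quad\bar r\ge2\,.
\]
By \eqref{eq:PK}, $P(Q_r>z)=r^{-1}e^{-z(r-1)/(r\mu)}$, so $E(Q_r-z)^+\ge\mu x_re^{-z/\mu}$ for $z\ge0$. For $v\ge1$ this gives
\[
Eh(Uv+Q_r)\ge\mu^{-4}\int_0^1E(Q_r-z)^+\dd z\ge\frac{x_r}{2\mu^2}\,,
\]
and therefore $\psi_1(v)\ge-\mu^2/2$. For $D\ge1$ it follows that
\[
\Theta(D)\ge-1-D+\frac{(D-1)^2}2-\frac{D+1}2>-5\,.
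\]
Using the rate $r=21/20$, for which $x_r=20$, we also have
\[
\Theta(\tfrac12)\le20\,E\Big[(\tfrac12+S)\big(\mu^{-4}(S+Q_{21/20}-\tfrac12)^+-1\big)\Big]\,.
\]
The law of $(S,Q_{21/20})/\mu$ does not depend on $\mu$ and has exponential tails. So the right side, which does not involve $\bar r$, tends to $-10$ as $\mu\downarrow0$. Fix $\mu$ for which it is below $-5$. Finally,
\[
q(1)\le-1+\frac\mu2+\frac1\mu E\big[(1+S)F_1(1+S,\bar r)\big]\,,
\]
and the last term tends to zero as $\bar r\to\infty$. Hence \eqref{eq:fail} holds for large $\bar r$. For a suitable $K$, all threshold policies are then strictly suboptimal.

\section{Optimization with partial information}\label{sec:partial}
Let $J_t=\sum_{i=1}^{N_t}\tilde V_i$, where $N$ is a Poisson process with rate $\lambda$ and the service demands $\tilde V_i$ are positive, i.i.d.\ with mean $\delta$, and independent of $N$. A \emph{counting policy} is a policy for which $\tau$ is a stopping time of the natural filtration of $N$, and $R$ is determined by the history of $N$ up to $\tau$. For linear costs and a given off period, the choice of $R$ from the number of customers is studied in \cite[Section 5]{JK}.

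\begin{theorem}\label{thm:partial}
\begin{enumerate}
\item[(a)] Let the costs be as in Section \ref{sec:model} and fix $\tau$. If the infimum of $C(\tau,R)$ over counting policies with this off period is less than $g_\infty$, then it is attained by a rate which is a nondecreasing function of $N_\tau$.
\item[(b)] Under the assumptions of Theorem \ref{thm:joint}, there is $n^\circ\ge1$ such that starting at the $n^\circ$th arrival, with a suitable constant rate, is optimal among all counting policies.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S_n=\tilde V_1+\dots+\tilde V_n$, let $e$ have density $P(\tilde V_1>y)/\delta$, and let $L_n$ be uniform on $\{0,\dots,n-1\}$. Take $e$, $L_n$ and the demands independent. The variable $B_n=S_{L_n}+e$ has a density and is stochastically increasing in $n$. Splitting $[0,S_n]$ at the partial sums gives
\[
E\int_0^{S_n}f(u)\,\dd u=\delta\sum_{i=0}^{n-1}Ef(S_i+e)=n\delta Ef(B_n)\,,\qquad f\ge0\,.
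\]
Under a counting policy, $(N_\tau,R)$ is independent of the demands. The last term of \eqref{eq:Delta} is therefore $E[\delta N_\tau\hat F_g(N_\tau,R)]$, where
\[
\hat F_g(n,r)=x_r\big[Eh(B_n+Q_r)+c(r)-g\big]\,.
\]

(a) Let $g<g_\infty$ and consider only those $n$ with $P(N_\tau=n)>0$. For these, $\hat F_g(n,\cdot)$ is not identically infinite. The first paragraph of the proof of Lemma \ref{lem:min}, with $B_n$ in place of $Uv$, shows that it has a largest minimizer $\hat r_g(n)$. Suppose that $n<n'$ and $r=\hat r_g(n')<s=\hat r_g(n)$. Identity \eqref{eq:diff} holds with $B_n$ or $B_{n'}$ in place of $Uv$, and all its terms are finite because $Eh(B_{n'}+Q_r)<\infty$. It gives
\[
\hat F_g(n',r)-\hat F_g(n',s)\ge\hat F_g(n,r)-\hat F_g(n,s)\ge0\,.
\]
So $s$ is a minimizer at $n'$, contrary to the maximality of $r$. Thus $\hat r_g$ is nondecreasing. It is bounded below by its value at the smallest possible $n$, so $(\tau,\hat r_g(N_\tau))$ is a policy. This policy minimizes $\Delta_g$ among counting policies with off period $\tau$. As in the proof of Theorem \ref{thm:rate}(a), the minimum is finite and concave in $g$ and vanishes at the optimal cost, which proves (a).

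(b) Put $\theta=\mu-\delta/2$. Since $Ee=\mu$, we have $EB_n=n\delta/2+\theta$, and hence $\hat F_g(n,r)=F_{g-\theta}(n\delta,r)$. Also, $E\int_0^\tau J_t\,\dd t=E\int_0^\tau\delta N_t\,\dd t$. For a counting policy of finite cost, the compensation formula for $\delta N$ gives
\[
\Delta_g(\tau,R)\ge K+E\int_0^\tau\hat q_g(\delta N_t)\,\dd t\,,
\]
with equality for $R=r_{g-\theta}(\delta N_\tau)$. Here, as $\rho=\lambda\delta$,
\[
\hat q_g(v)=v-g+\lambda\big[\Psi_{g-\theta}(v+\delta)-\Psi_{g-\theta}(v)\big]=Ep_{g-\theta}(v+U\delta)\,.
\]
Lemma \ref{lem:sign} with $\Xi=\delta$ shows that $\hat q_g$ has the sign pattern used in the proof of Theorem \ref{thm:joint}. From \eqref{eq:chain} on, that proof applies to counting policies with $\hat q_g(\delta N_t)$ in place of $q_g(J_t)$. It yields the optimal cost $\hat g$ and a level $D>0$ such that it is optimal to start as soon as $\delta N_t\ge D$. Take $n^\circ=\lceil D/\delta\rceil$ and the rate $r_{\hat g-\theta}(n^\circ\delta)$.
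\end{proof}

\end{document}
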